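# SHARP COORDINATION COMPLEXITY OF RESTRICTED PRICE-DIRECTIVE DECOMPOSITION AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider price directive decomposition (PDD) for block-angular convex resource sharing with $K$ blocks and $M$ nonnegative coupling constraints. In an iteration of restricted PDD, all blocks receive one price vector and one bound on their own use of each resource. This bound may not be smaller than the value of a solution already found. Grigoriadis and Khachiyan asked how many iterations a fixed relative accuracy requires, and answered the question up to polylogarithmic factors.

We show that for deterministic coordinators and any fixed accuracy the answer is $(1+o(1))K\ln(M/K)\ln\ln(M/K)$ as $M/K\to\infty$, uniformly in $K$. When $M/K$ is bounded, it is $\Theta(\min\{K,M\})$. Thus neither the upper nor the lower bound of Grigoriadis and Khachiyan has the right order in general. Our method spends $O(M)$ arithmetic operations on each coordination round and works with approximate block solvers. Our lower bounds hold for exact block solvers. For $K\ge2$ they also hold, up to a constant factor, for randomized coordinators.

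KEY WORDS. Approximation algorithm, barrier function, block angular programs, coordination complexity, Lagrangian relaxation, lower bounds, parallel computation, price directive decomposition

## 1. Introduction.

This paper concerns the number of parallel rounds needed to solve a resource sharing problem by *price directive decomposition* (PDD). A coordinator announces prices for $M$ shared resources, each of $K$ blocks replies with a cheap solution of its own, and the replies are averaged. We determine the leading term of the number of rounds, including its constant, in the restricted PDD model of Grigoriadis and Khachiyan [6].

**1.1. The problem.** Let $B^1,\dots,B^K$ be nonempty convex compact sets, called *blocks*. Let $f^k:B^k\to\mathbb R^M_+$ have continuous convex components, where $M\ge2$. Write $B=B^1\times\dots\times B^K$ and $f(x)=\sum_k f^k(x^k)$, and let $e$ be the vector of ones. The problem is

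$$(\mathcal P)\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_{1\le m\le M} f_m(x).$$

A point $x\in B$ is *$\varepsilon$-approximate* if $\lambda(x)\le(1+\varepsilon)\lambda^*$.

**1.2. Price directive decomposition.** We use the model of [6, Section 1.2]. Call $x$ *admissible* if each $x^k$ is a convex combination of the points returned so far by block $k$. The weights may differ between blocks. An iteration has three steps.

*Step 1 (Compute prices).* The coordinator chooses $p\ge0$ with $e^Tp=1$, and a scalar $\mu$. In the first iteration $\mu=+\infty$. Afterwards $\lambda(x)\le\mu\le+\infty$ is required for some admissible $x$.

*Step 2 (Block optimization).* Each block returns a solution $\hat x^k$ of

$$g^k_\mu(p)=\min\{p^Tf^k(x^k)\mid x^k\in B^k,\ f^k(x^k)\le\mu e\}. \tag{1.1}$$

*Step 3 (New iterate).* The coordinator selects an admissible point, which it may report as its output.

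A method is *unrestricted* if it always takes $\mu=+\infty$. General methods are called *restricted*. A block solver has *ratio* $\sigma\ge1$ if its answer is feasible for (1.1) and costs at most $\sigma g_\mu^k(p)$. It is *exact* if $\sigma=1$, in which case it may return any optimal solution. Since $\mu\ge\lambda^*$ and $f^k\ge0$, an optimal solution of $(\mathcal P)$ is feasible for all the problems (1.1). Hence $\hat f=f(\hat x)$ satisfies

$$p^T\hat f\le\sigma\lambda^*,\qquad \hat f\le K\mu e. \tag{1.2}$$

The *coordination complexity* $N^*(M,K,\varepsilon)$ is the least number of iterations in which some deterministic restricted method finds an $\varepsilon$-approximate solution for every instance and every exact solver. The coordinator knows $M$, $K$, $\varepsilon$ and the answers it has received. Its computing power is unlimited.

**1.3. Background.** From a starting point $x_0$, the exponential-potential method of [5] takes

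$$O\big(K\ln M\,(\varepsilon^{-2}+\ln(\lambda(x_0)/\lambda^*))\big) \tag{1.3}$$

restricted iterations. Grigoriadis and Khachiyan combined it with a logarithmic-potential method and obtained [6, Theorem 7]

$$\min\{M,K\ln M\}\;O(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M) \tag{1.4}$$

iterations, with $O(M\ln\ln(M/\varepsilon))$ amortized operations per coordination round. Throughout the paper we put

$$\kappa=\min\{K,M\},\qquad \ell=1+\ln(M/\kappa).$$

In this notation, their lower bound [6, Proposition 2] says that every restricted method, deterministic or randomized, needs $\Omega(\kappa\ell)$ iterations for $\varepsilon=1$, even with exact solvers.

The bound (1.3) is often quoted with $\ln K$ as its last term. That form corresponds to $\lambda(x_0)=O(K\lambda^*)$. Such a point can be obtained by minimizing $\max_m f^k_m$ in each block, but this is not an iteration in the sense of Section 1.2.

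For unrestricted PDD, Villavicencio and Grigoriadis [14] improved the iteration bound to $O(M(\varepsilon^{-2}+\ln M))$. Jansen and Zhang [7] obtained $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ for solvers of arbitrary ratio. Cutting plane methods such as Vaidya's [13] approximate $\lambda^*$ in $O(M\ln(2/\varepsilon))$ iterations, with much more expensive coordination rounds. Klein and Young [8] proved a lower bound of $\Omega(\rho\varepsilon^{-2}\ln M)$ iterations for packing problems of width $\rho$, in a range of the parameters.

Other work counts individual block calls, made one at a time. Müller, Radke and Vygen [10] use $O((K+M)\ln M(\ln\ln M+\varepsilon^{-2}))$ calls, and Blankenburg [3] removes the term $\ln\ln M$. Kolmogorov [9] surveys and extends the cyclic methods of this kind. Our measure is the number of parallel rounds, and we make no claim about total calls. For this measure we know of no earlier result that closes the gap between (1.4) and $\Omega(\kappa\ell)$.

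**1.4. Results.** Let $\varepsilon\in(0,1]$. In Section 2 we develop a price rule based on a barrier function. It gives an unrestricted method with $\lceil25M\varepsilon^{-2}\rceil$ iterations and $O(M)$ operations per coordination round.

In Section 3 we use the same rule in a restricted method that lowers $\mu$ as the solution improves. It finds a point with $\lambda(x)\le\sigma(1+\varepsilon)\lambda^*$ in

$$\kappa\ell\ln\ell+O(\kappa\ell\,\varepsilon^{-2}) \tag{1.5}$$

iterations, again with $O(M)$ operations per round. Since $\kappa\ell\le\min\{M,K(1+\ln M)\}$ and $\ell\le1+\ln M$, this improves (1.4) throughout.

We then prove that the first term of (1.5) cannot be reduced. For every fixed $\varepsilon$,

$$N^*(M,K,\varepsilon)=(1+o(1))\,K\ln\frac MK\,\ln\ln\frac MK\qquad\text{as }M/K\to\infty, \tag{1.6}$$

uniformly in $K$. For all $M$ and $K$, the order of $N^*$ at fixed $\varepsilon$ is $\kappa\ell(1+\ln\ell)$. We do not claim that the dependence on $\varepsilon$ in (1.5) is optimal.

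Informally, when $\mu$ exceeds $\lambda^*$ by a factor $r$, about $\ell/\ln r$ answers can have their peak on the same resource. Lowering $\ln\mu$ by one then takes about $K\ell/\ln r$ iterations, and summing over $\ln r$ gives $K\ell\ln\ell$. The rule $\mu\ge\lambda(x)$ forces the coordinator to pass through all these scales. Section 3.4 shows that the factor $\ln\ell$ disappears if the rule is dropped.

Several of our tools are borrowed. The price rule adapts the moving barrier of Batson, Spielman and Srivastava [1] to the multiplicative updates of fractional packing [12]. Weighting an answer inversely to its width goes back to Garg and Könemann [4]. The first lower bound counts the answers that a good solution must use, as in [6] and [8]. The second uses a resisting oracle [11] and a vertex argument in the style of Beck and Fiala [2].

## 2. Unrestricted PDD and the barrier method.

Section 2.1 states the price rule used in all our algorithms. Sections 2.2 and 2.3 apply it with a fixed value of $\mu$.

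**2.1. Barrier and price vector.** For $z\in(0,1)^M$ let

$$\Phi(z)=\sum_{m=1}^M\frac{z_m}{1-z_m}.$$

With $z_m=\exp(-s_m)$, the $m$th term behaves like the barrier $1/s_m$ for small $s_m$, and like an exponential potential for large $s_m$.

The *price rule* has two parameters $\gamma,\Delta>0$. It starts with $z_m=(1+M\Delta/\gamma)^{-1}$ for all $m$, so that $\Phi(z)=\gamma/\Delta$. In each iteration it computes

$$w=\frac z{1+\Delta},\quad a_m=\frac{w_m}{1-w_m},\quad b_m=a_m(1+a_m),\quad \pi=a+\frac b{\Delta\,e^Tb},\quad p=\frac\pi{e^T\pi}. \tag{2.1}$$

It is then *fed* a vector $v\ge0$, and it replaces each $z_m$ by $w_m(1+v_m)$.

LEMMA 1. *Suppose that the prices $p_t$ and the vectors $v_t$ fed to the rule satisfy $p_t^Tv_t\le\Delta/(1+\gamma)$ for $t=1,\dots,N$. Then $z$ stays in $(0,1)^M$, and for every $m$,*

$$\prod_{t=1}^N(1+v_{tm})\le\Big(1+\frac{M\Delta}\gamma\Big)(1+\Delta)^N. \tag{2.2}$$

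*Proof.* We show by induction that $z\in(0,1)^M$ and $\Phi(z)\le\gamma/\Delta$. For $u\ge0$, the inequality $w_m(1+u)<1$ is equivalent to $a_mu<1$, and in that case

$$\frac{w_m(1+u)}{1-w_m(1+u)}-\frac{w_m}{1-w_m}=\frac{b_mu}{1-a_mu}. \tag{2.3}$$

Taking $u=\Delta$ gives $\Phi(z)-\Phi(w)\ge\Delta e^Tb$. Next, $e^T\pi=\Phi(w)+1/\Delta\le(1+\gamma)/\Delta$, so $\pi^Tv\le1$. The case $v=0$ is trivial. Otherwise,

$$1-a_mv_m\ge1-a^Tv\ge\frac{b^Tv}{\Delta\,e^Tb}>0.$$

The updated vector $z'$ therefore lies in $(0,1)^M$, and (2.3) yields $\Phi(z')-\Phi(w)\le\Delta e^Tb$. Thus $\Phi(z')\le\Phi(z)$. Inequality (2.2) says that the final value of $z_m$ is at most 1. □

**2.2. Algorithm $\mathcal A_F$ for a fixed restriction.** Our algorithms keep the *record* $\Gamma$, which is the largest value of $p^T\hat f$ seen in any iteration so far. By (1.2), $\Gamma\le\sigma\lambda^*$. The very first price vector is $e/M$. If it gives $p^T\hat f=0$, then $\hat x$ is optimal, so we may assume $\Gamma>0$.

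Algorithm $\mathcal A_F(\mu,\gamma,\Delta,N)$:

*Step 0. (Initialization.)* Start the price rule with parameters $\gamma,\Delta$. Perform Steps 1–3 for $t=1,\dots,N$.

*Step 1. (Compute prices.)* Compute $p_t$ by (2.1).

*Step 2. (Block optimization.)* Obtain $\hat x_t$ and $\hat f_t$ for $(p_t,\mu)$. Update the record and denote its new value by $\Gamma_t$.

*Step 3. (Update.)* Feed $v_t=\Delta\hat f_t/((1+\gamma)\Gamma_t)$ to the price rule.

*Step 4. (Output.)* Report the average $x$ of the $\hat x_t$ with weights proportional to $1/\Gamma_t$. □

Lemma 1 applies because $p_t^T\hat f_t\le\Gamma_t$. The convexity of $f$ and the inequality $\sum_t1/\Gamma_t\ge N/\Gamma$ give

$$\lambda(x)\le\frac{(1+\gamma)\Gamma}{N\Delta}\,\max_m\sum_{t=1}^Nv_{tm}. \tag{2.4}$$

THEOREM 1. *With $\mu=+\infty$ and suitable parameters, Algorithm $\mathcal A_F$ finds*

(a) *a point with $\lambda(x)\le(1+\varepsilon)\Gamma$ in $\lceil25M\varepsilon^{-2}\rceil$ iterations, for any $\varepsilon\in(0,1]$;*

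(b) *a point with $\lambda(x)\le9(M/K)\Gamma$ in $K$ iterations, provided that $K\le M$.*

*Proof.* Since $1+\sum_tv_{tm}\le\prod_t(1+v_{tm})$, inequalities (2.2) and (2.4) imply

$$\frac{\lambda(x)}\Gamma\le\frac{1+\gamma}{N\Delta}\Big[\Big(1+\frac{M\Delta}\gamma\Big)\exp(N\Delta)-1\Big].$$

For (a), take $\gamma=\varepsilon/5$, $N=\lceil M/\gamma^2\rceil$ and $\Delta=\gamma/N$. The bracket is at most $(1+\gamma^2)\exp\gamma-1\le\gamma(1+\gamma)\exp\gamma$. Hence $\lambda(x)/\Gamma\le\exp(3\gamma)\le1+\varepsilon$.

For (b), take $\gamma=1$, $N=K$ and $\Delta=1/M$. The bracket is at most $2\exp(1)-1<4.5$. □

**2.3. Complexity of the coordination round.** We count exact arithmetic operations. As in [6], forming $\hat f$ and averaging the points of a block are not charged to the coordinator. A round then consists of a constant number of componentwise operations and sums of length $M$. It takes $O(M)$ operations, or $O(\ln M)$ parallel time on an EREW PRAM with $M/\ln M$ processors. The same is true of the algorithms in Section 3, once the parameters of each stage have been set.

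## 3. Restricted PDD and the harmonic averaging method.

We assume $K\le M$ unless stated otherwise. Then $\ell=1+\ln(M/K)$, and $\ln(1+M/K)\le\ell$. We maintain an admissible point $x$ and a number $\bar\lambda\ge\lambda(x)$, and we call $\bar\lambda/\Gamma$ the *gap*. By Theorem 1(b), $K$ iterations give a gap of at most $9M/K$. Sections 3.1–3.3 reduce the gap to $1+\varepsilon$. Sections 3.5–3.7 contain the lower bounds.

**3.1. Algorithm $\mathcal A_H$ for reducing the gap.** The algorithm is given a target gap $r\ge1$ and a number of iterations $N$. It weights each answer by the reciprocal of the restriction under which it was obtained.

Algorithm $\mathcal A_H(r,N)$:

*Step 0. (Initialization.)* Start the price rule with $\gamma=1$ and $\Delta=1/K$, and put

$$W=\frac{K\ell+N}{\ln(1+r/2)}. \tag{3.1}$$

Perform Steps 1–4 for $t=1,\dots,N$.

*Step 1. (Compute prices.)* Compute $p_t$ by (2.1) and set $\mu_t=\bar\lambda$.

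*Step 2. (Block optimization.)* Obtain $\hat x_t$ and $\hat f_t$ for $(p_t,\mu_t)$, and update $\Gamma$.

*Step 3. (Stopping criterion.)* If $\mu_t\le r\Gamma$, stop. Otherwise feed $v_t=r\hat f_t/(2K\mu_t)$ to the price rule.

*Step 4. (New iterate.)* Let $U_t=\sum_{s\le t}1/\mu_s$. If $W/U_t<\bar\lambda$, set $\bar\lambda=W/U_t$ and $x=U_t^{-1}\sum_{s\le t}\hat x_s/\mu_s$. □

THEOREM 2. *Algorithm $\mathcal A_H$ preserves the inequality $\lambda(x)\le\bar\lambda$. If the initial gap is at most $r\exp A$, where $A\ge0$, and $N\ge(A+1)(W+1)$, then the final gap is at most $r$.*

*Proof.* Whenever a vector is fed in Step 3, we have $p_t^T\hat f_t\le\Gamma<\mu_t/r$. So $p_t^Tv_t\le\Delta/2$, and Lemma 1 applies. By (1.2), $v_{tm}\le r/2$. The concavity of the logarithm therefore gives

$$\ln(1+v_{tm})\ge\ln(1+r/2)\,\frac{\hat f_{tm}}{K\mu_t}.$$

Taking logarithms in (2.2), we obtain for every $t\le N$ that is reached in Step 4,

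$$\sum_{s\le t}\frac{\hat f_{s}}{\mu_s}\le\frac{K(\ell+t/K)}{\ln(1+r/2)}\,e\le We. \tag{3.2}$$

By convexity, the point formed in Step 4 has $\lambda(x)\le W/U_t$. This proves the first claim.

If the algorithm stops in Step 3, the gap is at most $r$. Suppose that it does not. The $\mu_t$ are nonincreasing, so $U_{t_0}\ge W/\mu_1$ for $t_0=\lceil W\rceil$. Moreover, $\mu_{t+1}\le W/U_t$ implies

$$U_{t+1}\ge(1+1/W)\,U_t\ge\exp\big(1/(W+1)\big)\,U_t.$$

As $N-t_0\ge A(W+1)$, it follows that $U_N\ge(W/\mu_1)\exp A$. The final value of $\bar\lambda$ is thus at most $\mu_1\exp(-A)\le r\Gamma$. □

**3.2. Solving $(\mathcal P)$ to a given relative accuracy.** We first bring the gap down to a constant, and then finish with Algorithm $\mathcal A_F$.

LEMMA 2. *A gap of at most $9M/K$ can be reduced to at most $2\exp9$ in $K\ell\ln\ell+O(K\ell)$ iterations.*

*Proof.* Let $r_j=2\exp(j^2)$ and $J=\lceil\sqrt{\ell+1}\,\rceil$, so that $r_J\ge9M/K$. For $j=J,J-1,\dots,4$, call $\mathcal A_H(r_{j-1},N_j)$ with

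$$N_j=\left\lceil\frac{2j\,(K\ell+(j-1)^2)}{j^2-4j+1}\right\rceil=\frac{2K\ell}j+O\Big(\frac{K\ell}{j^2}+j\Big).$$

In this call $A=2j-1$ and $W\le(K\ell+N_j)/(j-1)^2$. The choice of $N_j$ ensures $N_j\ge2j(W+1)$. By Theorem 2, the call reduces the gap from $r_j$ to $r_{j-1}$. Finally,

$$\sum_{j=4}^JN_j\le2K\ell\ln J+O(K\ell+J^2)=K\ell\ln\ell+O(K\ell).\qquad\square$$

LEMMA 3. *If the gap is at most $r$, where $r\ge2$, then for any $\varepsilon\in(0,1]$ a point with $\lambda(x)\le(1+\varepsilon)\Gamma$ can be found in $\lceil16rK\ell\varepsilon^{-2}\rceil$ iterations.*

*Proof.* Run $\mathcal A_F$ with $\mu=\bar\lambda$, $\gamma=\varepsilon/4$, $\Delta=\gamma(1+\gamma)/(rK)$ and $N=\lceil rK\ell/\gamma^2\rceil$. By (1.2), $\hat f_t\le rK\Gamma_te$. Hence $v_{tm}\le\gamma$, and so $v_{tm}\le(1+\gamma)\ln(1+v_{tm})$. Since $M\Delta/\gamma\le M/K$, Lemma 1 gives

$$\sum_tv_{tm}\le(1+\gamma)(\ell+N\Delta).$$

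Also $\ell/(N\Delta)\le\gamma/(1+\gamma)$. Now (2.4) yields $\lambda(x)\le(1+\gamma)(1+2\gamma)\Gamma\le(1+\varepsilon)\Gamma$. □

**3.3. Overall complexity of restricted PDD.** For $K\ge M$ we use Theorem 1(a). For $K<M$ we apply Theorem 1(b), Lemma 2 and Lemma 3, in this order. Since $\Gamma\le\sigma\lambda^*$, we obtain the following result.

THEOREM 3. *Let $M\ge2$, $K\ge1$ and $\varepsilon\in(0,1]$, and let the block solvers have ratio $\sigma\ge1$. There is a deterministic restricted PDD method that computes a point with $\lambda(x)\le\sigma(1+\varepsilon)\lambda^*$ in*

$$\kappa\ell\ln\ell+O(\kappa\ell\,\varepsilon^{-2})$$

*iterations. The hidden constant is absolute, and the method need not know $\sigma$. Each coordination round takes $O(M)$ operations, or $O(\ln M)$ parallel time on an EREW PRAM with $M/\ln M$ processors.*

**3.4. Restrictions below the current value.** In this subsection only, we leave the model of Section 1.2. The coordinator may announce any $\mu>0$, and a block reports failure if (1.1) is infeasible.

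PROPOSITION 1. *In this relaxed model, the accuracy of Theorem 3 can be reached in $O(\kappa\ell\varepsilon^{-2})$ iterations.*

*Proof.* By Theorem 1 we may assume $K\le M$ and a gap of at most $9M/K$. Here $\Gamma$ will denote a known positive lower bound on $\sigma\lambda^*$, which is all that Lemma 3 requires.

Suppose that the gap is at most $r^4$, with $r\ge13$. Fix $\mu=r^2\Gamma$ and $N=\lceil2K\ell/\ln(1+r/2)\rceil$. Run the price rule with $\gamma=1$ and $\Delta=1/K$ for up to $N$ iterations, feeding it $v_t=r\hat f_t/(2K\mu)$.

If a block fails, or if $p_t^T\hat f_t>\mu/r$, we stop. In this case $\sigma\lambda^*\ge\mu/r$: this is clear if $\mu<\lambda^*$, and follows from (1.2) otherwise. So $\Gamma$ may be multiplied by $r$.

If neither event occurs, then (3.2) holds with $W$ as in (3.1). Since $\ln(1+r/2)>2$, we have $W\le N$. The plain average of the answers then has $\lambda(x)\le\mu$.

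In both cases the gap becomes at most $r^3$. We repeat until it is at most $13^4$. The values of $\ln r$ decrease geometrically from $O(\ell)$, so this takes $O(K\ell)$ iterations in all. Lemma 3 completes the proof. □

**3.5. Lower bound on iterations for many blocks.** We return to the model of Section 1.2. In both lower bounds the blocks are identical, the $f^k$ are linear, and all blocks give the same answer $\hat x_t$ in iteration $t$. For any admissible $x$, averaging the weights over the blocks gives

$$f(x)=K\sum_tw_tf^1(\hat x_t),\qquad w\ge0,\quad\sum_tw_t=1. \tag{3.3}$$

Our first instance has a separate set of resources for each scale of $\mu$. An answer obtained under a large $\mu$ has a high peak in the corresponding set. It can therefore carry only a small weight in any later solution.

PROPOSITION 2. *Fix an integer $K_0\ge2$ and a number $q>1$. For $K\ge K_0$ and sufficiently large $\ell$, there is an instance with an exact solver on which every run of restricted PDD that finds a $1$-approximate solution has*

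$$N\ge\left(\frac{1-1/q-1/K_0}{\ln q}-o(1)\right)K\ell\ln\ell$$

*iterations. Here $o(1)\to0$ as $\ell\to\infty$, uniformly in $K$. The coordinator may be randomized and may know the instance.*

*Proof.* We may assume $1-1/q-1/K_0>0$. Let $G=\lfloor K/K_0\rfloor$, so that $K_0\le K/G\le2K_0$. Let $i_0=\lceil\ln\ell\rceil$ and $i_1=\lfloor\ell/i_0\rfloor$. For $i_0\le i\le i_1$ put

$$h_i=q^i,\qquad d_i=\left\lfloor\frac{\ell-\sqrt\ell}{\ln(9K_0h_i)}\right\rfloor=(1+o(1))\frac\ell{i\ln q},\qquad r_i=d_i\lceil2K_0h_i\rceil. \tag{3.4}$$

The estimate for $d_i$ is uniform in $i$.

*The instance.* Level $i$ has $G$ groups of $r_i$ items each. A point of a block consists of one probability distribution $y^i$ on the items of each level $i$. Thus the block is a product of simplices.

There is one resource for each level $i$ and each set $S$ of $d_i$ items from a single group of that level. The block uses $h_i\,y^i(S)$ units of this resource. Since $\binom{r_i}{d_i}\le(9K_0h_i)^{d_i}$, the number of resources is at most $K\ell\exp(\ell-\sqrt\ell)$. For large $\ell$ this is at most $K\exp(\ell-1)=M$. We add unused resources to reach $M$.

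If every block takes uniform distributions, a resource of level $i$ has total load $Kh_id_i/(Gr_i)\le1$. Hence $\lambda^*\le1$.

Problem (1.1) separates over the levels. If $\mu\ge h_i$, the restriction has no effect on level $i$, and the solver returns a distribution concentrated on one cheapest item. At the other levels it returns any optimal solution.

*The count.* Let $\tau_i$ be the first iteration after which some admissible point has $\lambda(x)<h_i$. For large $\ell$ we have $h_{i_0}>2$, so $\tau_{i_1}\le\dots\le\tau_{i_0}\le N$. Put $\tau_{i_1+1}=0$ and $n_j=\tau_j-\tau_{j+1}$.

Each of the $n_j$ iterations in $(\tau_{j+1},\tau_j]$ has $\mu\ge h_j$, and so returns a single item at level $j$. Treating each group separately, we can cover these items by at most $G+n_j/d_j$ of the sets $S$. Consider an admissible $x$ and its weights (3.3). The iterations whose item lies in a given $S$ have total weight at most $\lambda(x)/(Kh_j)$. Therefore

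$$\sum_{\tau_{j+1}<t\le\tau_j}w_t\le\frac{\lambda(x)}{Kh_j}\Big(G+\frac{n_j}{d_j}\Big).$$

Apply this to a point with $\lambda(x)<h_i$ that is admissible after iteration $\tau_i$, and sum over $j\ge i$. Since its weights add up to 1,

$$K\le\frac{Gq}{q-1}+\sum_{j\ge i}q^{i-j}\frac{n_j}{d_j}.$$

Using $G\le K/K_0$ and (3.4), we get

$$K\Big(1-\frac q{K_0(q-1)}\Big)\le(1+o(1))\,\frac{\ln q}\ell\sum_{j\ge i}q^{i-j}j\,n_j. \tag{3.5}$$

Divide (3.5) by $i$ and sum over $i_0\le i\le i_1$. On the left, $\sum_i1/i=(1-o(1))\ln\ell$. On the right, the coefficient of $n_j$ in the double sum is

$$\sum_{i=i_0}^jq^{i-j}\frac ji\le\sum_{u\ge0}q^{-u}\Big(1+\frac u{i_0}\Big)=\frac q{q-1}+o(1).$$

As $\sum_jn_j\le N$, the proposition follows. □

**3.6. Lower bound on iterations for a fixed number of blocks.** The constant in Proposition 2 approaches 1 only when $K_0$ is large. For small $K$ we also need answers obtained at different scales to peak on the same resource. We arrange this by building the block while the coordinator runs.

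PROPOSITION 3. *Fix $K\ge1$. As $M\to\infty$, every deterministic restricted PDD method needs at least $(1-o(1))K\ell\ln\ell$ iterations to find a $1$-approximate solution of some instance with an exact solver.*

Let $M$ be large, and define

$$T=\lceil K\ell\ln\ell\rceil,\quad H=\exp(\ell/\ln\ell),\quad D=\ln\frac M{T+2},\quad D'=D-\ln(8TH).$$

Since $K$ is fixed, $D'=(1-o(1))\ell$. For a query $(p_t,\mu_t)$, put $h_t=\min\{\mu_t,H\}$ and $c_t=\ln(8Th_t)$. For a set $I$ of iterations, write $c(I)=\sum_{s\in I}c_s$.

The blocks will be subsets of $\mathbb R^M_+$, with $f^k(y)=y$. We denote the answers by $y_t$ and put $Y_t=\operatorname{conv}\{e,y_1,\dots,y_t\}$.

LEMMA 4. *Up to $T$ successive queries with $\mu_t\ge1$ can be answered so that the following hold after every iteration $t$.*

(a) *$Y_t\subset\mathbb R^M_+$, and for each $s\le t$ the point $y_s$ minimizes $p_s^Ty$ over $\{y\in Y_t\mid y\le\mu_se\}$.*

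(b) *For every $I\subseteq\{1,\dots,t\}$ with $c(I)\le D$, there is a resource $m$ with $y_{sm}=h_s$ for all $s\in I$.*

*Proof.* We maintain the bounds $1-t/T\le y_m\le H$ for all $y\in Y_t$.

In iteration $t$, let $\bar y_t$ minimize $p_t^Ty$ over $\{y\in Y_{t-1}\mid y\le\mu_te\}$. This set contains $e$, and $\bar y_t\le h_te$. By linear programming duality there is a vector $\nu_t\ge0$, vanishing wherever $\bar y_{tm}<\mu_t$, such that $\bar y_t$ minimizes $(p_t+\nu_t)^Ty$ over all of $Y_{t-1}$. We shall answer $y_t=\bar y_t+\xi_t$, where $\xi_t$ satisfies

$$-1/T\le\xi_{m}\le h_t-\bar y_{tm}\ \ \text{for all }m,\qquad p_t^T\xi=0,\qquad(p_s+\nu_s)^T\xi=0\ \ \text{for }s\le t. \tag{3.6}$$

Any such choice preserves the stated bounds and gives $y_t\le\mu_te$.

It also gives (a). Indeed, by induction on $t$, every $y\in Y_t$ is a point of $Y_{s-1}$ plus a linear combination of $\xi_s,\dots,\xi_t$. Hence $(p_s+\nu_s)^Ty\ge(p_s+\nu_s)^T\bar y_s$. If also $y\le\mu_se$, then $\nu_s^Ty\le\nu_s^T\bar y_s$. It follows that $p_s^Ty\ge p_s^T\bar y_s=p_s^Ty_s$.

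To obtain (b), consider first any set $C$ of $n$ resources. The vectors $\xi$ that are supported on $C$ and satisfy (3.6) and $e^T\xi=0$ form a polytope containing 0. Take a vertex, and let $u$ of its coordinates in $C$ be at their upper bounds.

There are at most $T+2$ equations, so at most $T+2$ coordinates in $C$ lie strictly between their bounds. Thus all but at most $u+T+2$ of them equal $-1/T$, and none exceeds $h_t$. From $e^T\xi=0$ we obtain $(n-u-T-2)/T\le(u+T+2)h_t$. Hence

$$u\ge\frac n{2Th_t}-(T+2). \tag{3.7}$$

We now maintain disjoint sets of resources $C_I$, one for each $I$ with $c(I)\le D$, such that $y_s$ equals $h_s$ on $C_I$ for every $s\in I$. Let $n_I=M\exp(-c(I))$, which is at least $T+2$. Each $C_I$ will be created with at least $n_I$ elements, and will lose at most $n_I/(2T)$ in each iteration. So $|C_I|\ge n_I/2$ at all times. Initially, $C_\emptyset$ contains all the resources.

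In iteration $t$, consider each existing $I$ for which $I'=I\cup\{t\}$ has $c(I')\le D$. Choose a vertex as above for $C=C_I$. Since $n_{I'}=n_I/(8Th_t)$, inequality (3.7) gives

$$u\ge2n_{I'}-(T+2)\ge n_{I'}.$$

Move $\lceil n_{I'}\rceil$ of these $u$ resources from $C_I$ to the new set $C_{I'}$. The loss is at most $2n_{I'}\le n_I/(2T)$, as required.

Let $\xi_t$ be the sum of the chosen vertices. Their supports are disjoint, so $\xi_t$ satisfies (3.6), and $y_t$ equals $h_t$ on each new set. Since every $C_I$ is nonempty, (b) follows. □

The next lemma turns these common peaks into a bound on the coordinator's progress. Define

$$V_0=\frac1H,\qquad V_t=V_{t-1}+\frac{c_t}{KD'h_t}.$$

LEMMA 5. *After $t\ge1$ iterations answered as in Lemma 4, every admissible point has $\lambda(x)\ge1/V_t$. Consequently, $h_{t+1}\ge1/V_t$.*

*Proof.* The second claim follows from the first, because $\mu_{t+1}\ge\lambda(x)$ for an admissible $x$ and $H\ge1/V_t$. Also $h_1=H=1/V_0$. By induction we may therefore assume $1/h_s\le V_t$ for all $s\le t$.

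Let $w$ be the weights (3.3) of an admissible point $x$. Order the iterations by nonincreasing $w_sh_s/c_s$, and let $I$ be the longest initial segment with $c(I)\le D$. Put $\Lambda=\sum_{s\in I}w_sh_s$. By Lemma 4(b), $\lambda(x)\ge K\Lambda$.

If $I$ contains all iterations, let $\theta=0$. Otherwise let $\theta$ be the ratio $w_sh_s/c_s$ of the first omitted iteration; in this case $c(I)\ge D'$. In both cases:

- $\theta D'\le\theta c(I)\le\Lambda$;
- $w_sh_s-\theta c_s$ is nonnegative on $I$ and nonpositive outside $I$.

It follows that

$$
\begin{aligned}
1=\sum_{s\le t}w_s&\le\theta\sum_{s\le t}\frac{c_s}{h_s}+\sum_{s\in I}\frac{w_sh_s-\theta c_s}{h_s}\\
&\le\theta KD'V_t+V_t\big(\Lambda-\theta c(I)\big)\le K\Lambda V_t\le\lambda(x)V_t.\qquad\square
\end{aligned}
$$

*Proof of Proposition 3.* For large $M$ we have $V_0<1/(2K)$. Answer the coordinator as in Lemma 4 until it halts, or $t=T$, or $V_t\ge1/(2K)$. By Lemma 5, every query answered has $\mu_t>2K$, so Lemma 4 is applicable.

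Take the final set $Y_t$ as each of the $K$ blocks. By Lemma 4(a), all the answers were exact for this instance, so the deterministic coordinator does follow the simulated run on it. Since $e\in Y_t$, we have $\lambda^*\le K$. By Lemma 5, no $1$-approximate solution is admissible while $V_t<1/(2K)$.

A correct method therefore either makes at least $T$ iterations, which suffices, or reaches $V_t\ge1/(2K)$ at some $t\le T$. Consider the second case, and put $\zeta_s=\ln(8T/V_s)$. The function $\ln(8Th)/h$ decreases for $h\ge1$, and $h_s\ge1/V_{s-1}>1$ for $s\le t$. Hence

$$V_s\le V_{s-1}\Big(1+\frac{\zeta_{s-1}}{KD'}\Big),\qquad\text{and so}\qquad\zeta_s\ge\zeta_{s-1}\Big(1-\frac1{KD'}\Big).$$

But $\zeta_0\ge\ell/\ln\ell$, whereas $\zeta_t\le\ln(16KT)=O(\ln\ell)$. We conclude that

$$t\ge(KD'-1)\ln(\zeta_0/\zeta_t)\ge(1-o(1))K\ell\ln\ell.\qquad\square$$

**3.7. The coordination complexity of restricted PDD.** The upper and lower bounds now meet.

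THEOREM 4. *Fix $\varepsilon\in(0,1]$. As $M/K\to\infty$, uniformly in $K\ge1$,*

$$N^*(M,K,\varepsilon)=(1+o(1))\,K\ln\frac MK\,\ln\ln\frac MK.$$

*For all $M\ge2$ and $K\ge1$,*

$$N^*(M,K,\varepsilon)=\Theta\big(\kappa\ell(1+\ln\ell)\big),$$

*with constants depending only on $\varepsilon$. For $K\ge2$, the lower bound in the second statement also holds for randomized coordinators.*

*Proof.* Theorem 3 with $\sigma=1$ gives both upper bounds. For the lower bounds it suffices to take $\varepsilon=1$.

Given $\eta>0$, choose first $q$ close to 1 and then $K_0$ so large that $(1-1/q-1/K_0)/\ln q>1-\eta$. Proposition 2 covers all $K\ge K_0$, and Proposition 3 covers the finitely many smaller $K$. Hence $N^*\ge(1-\eta)K\ell\ln\ell$ whenever $\ell$ exceeds a threshold depending only on $\eta$. This proves the first statement.

It also proves the second statement for $\ell$ above an absolute constant. For bounded $\ell$, the second statement follows from the bound $\Omega(\kappa\ell)$ of [6, Proposition 2], recalled in Section 1.3.

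For randomized coordinators and $K\ge2$, we use the same bound of [6] when $\ell$ is bounded. For large $\ell$ we apply Proposition 2 with $K_0=2$ and $q=4$, which gives at least $K\ell\ln\ell/6$ iterations. □
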